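\documentclass{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Locally Optimal Eigenvectors of Regular Simplex Tensors: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang classified the real eigenvectors of a regular simplex tensor by their local optimality, and found that the local maximizers are the frame vectors (up to sign, for even order). We give a short proof of this classification. It uses Rolle's theorem, one binomial expansion and two explicit tangent directions. An appendix, which the short proof does not need, settles the two cases that the classification left undecided.
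\end{abstract}

\maketitle

\section{Introduction}

Eigenpairs of symmetric tensors, introduced by Qi \cite{qi} and Lim \cite{lim}, describe the stationary points of a homogeneous polynomial on the unit sphere. They are NP-hard to compute in general \cite{hl}, so families with an explicit eigen-structure are of particular interest. The standard example is the family of orthogonally decomposable tensors, whose local maximizers recover the generating vectors \cite{aghkt,robeva}.

Muller, Robeva and Usevich \cite{mru} replaced the orthogonal generators by an equiangular tight frame. A frame of this kind with $n$ vectors in dimension $n-1$ gives the regular simplex tensor. Czapli\'nski, Raasch and Steinberg \cite{crs} described its real eigenvectors. Wang \cite{wang} then sorted them into local maximizers, local minimizers and saddle points, apart from two undecided cases. This classification, given in Lemmas 3--5 and Corollary 1 there, is the main result of \cite{wang}. It identifies the local maximizers with the frame vectors, and it underlies the study of robust eigenvectors in \cite{wgz}.

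The same model, a power sum on the unit sphere of the zero-sum hyperplane, has also appeared outside tensor analysis. Rivin \cite{rivin} found its global maximum, with separate arguments for ten exceptional pairs of dimension and even order. Anderson, Goyal and Rademacher \cite{agr} found the local maximizers for order three. Zhang \cite{zhang} proved a conjecture of Holevo and Utkin \cite{hu} on sharp $\ell_p$ bounds for real exponents. He used second variations to reach a one-parameter family, followed by a one-variable analysis that depends on the range of the exponent.

The difficult points are those of even order with three distinct coordinates. In \cite{wang} they are treated by an orthogonal change of basis, the characteristic polynomial of a rank-two correction, and Weyl's inequalities in several cases. One subcase is computed only for order four, and is carried to higher orders by appeal to a count of the eigenpairs.

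In this paper, all of this is replaced by the binomial expansion (\ref{binomial}). If the largest or the smallest coordinate is repeated, separating two copies of it increases the objective. If neither is repeated, the expansion shows that the first-order condition alone forces the point to be a permutation of $(1,0,\dots,0,-1)/\sqrt2$, where the Hessian is explicit. The same expansion gives the sign of the Hessian at the frame vectors.

The other ingredients are known. The reformulation and the treatment of points with two distinct coordinates follow \cite{wang}, and the root count goes back to \cite{rivin}. Separating equal coordinates is a standard device, used also in \cite{zhang}. The one-parameter family in Lemma \ref{key} is the one reached in \cite{zhang}, and the polynomial that we expand is, up to a factor $1-t$, the integer-exponent form of the function $\Delta$ in the proof of Lemma 7 there. Our contribution is the observation that its coefficients are nonnegative and that this suffices for the whole classification, together with the two cases in the Appendix.

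Section \ref{pre} fixes the definitions and Section \ref{reform} changes coordinates. Section \ref{station} describes the stationary points. Section \ref{local} proves Lemmas 3--5 of \cite{wang}, under the same numbers, and deduces the theorem on local maximizers. Section \ref{future} lists some questions.

\section{Background}\label{pre}

\subsection{Preliminaries}

We write $\one_k$ for the all-ones vector of length $k$, and $(a\one_k,b\one_l)$ for the column vector made of the two blocks $a\one_k$ and $b\one_l$. The norm is Euclidean. The $m$-fold outer power of $\bw$ is $\bw^{\circ m}$. For $\mathcal S=\sum_i\bw_i^{\circ m}$, we have
\[
\mathcal S\bv^m=\sum_i(\bw_i\T\bv)^m,\qquad
\mathcal S\bv^{m-1}=\sum_i(\bw_i\T\bv)^{m-1}\bw_i .
\]

\subsection{Optimization theory of tensor eigenpairs}\label{test}

\begin{definition}[\cite{qi,lim}]
A real unit vector $\bv$ is an eigenvector of $\mathcal S$ if $\mathcal S\bv^{m-1}=\lambda\bv$ for some $\lambda\in\mathbb R$. Equivalently, $\bv$ is a stationary point of
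\begin{equation}\label{modelv}
\max\ \mathcal S\bv^m\quad\text{subject to}\quad \bv\T\bv=1 .
\end{equation}
\end{definition}

A saddle point is a stationary point that is neither a local maximizer nor a local minimizer. We use the standard optimality conditions for a smooth objective under smooth equality constraints with independent gradients \cite[Chapter 12]{nw}. Every local maximizer or minimizer is stationary. At a stationary point, let $Q$ be the Hessian form of the Lagrangian, restricted to the tangent space of the constraints.
\begin{itemize}
\item If $Q$ is negative (positive) definite, the point is a strict local maximizer (minimizer).
\item If $Q$ takes a positive (negative) value, the point is not a local maximizer (minimizer).
\end{itemize}

\subsection{Regular simplex frame and tensor}

\begin{definition}[\cite{mru}]
A regular simplex frame consists of unit vectors $\bw_1,\dots,\bw_n\in\mathbb R^{n-1}$ with $\bw_i\T\bw_j=-1/(n-1)$ for $i\ne j$. The regular simplex tensor of order $m$ is $\mathcal S=\sum_{i=1}^n\bw_i^{\circ m}$.
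\end{definition}

\begin{remark}
As in \cite{wang}, we assume throughout that $m,n\ge3$ and $(m,n)\ne(4,3)$. For the excluded pair the objective is constant. For even $m$, the assumption gives
\begin{equation}\label{scope}
(m-2)(n-2)>2 .
\end{equation}
\end{remark}

\section{Problem reformulation}\label{reform}

Let $\mathbf U$ be the $n\times(n-1)$ matrix with rows $\sqrt{(n-1)/n}\,\bw_i\T$. Then $\mathbf U\mathbf U\T=\mathbf I_n-\frac1n\one_n\one_n\T$ is the orthogonal projector onto $\one_n^\perp$. Hence $\bv\mapsto\bu=\mathbf U\bv$ is an isometry of $\mathbb R^{n-1}$ onto $\one_n^\perp$. Up to a positive factor in the objective, it turns (\ref{modelv}) into
\begin{equation}\label{model}
\max\ f(\bu)=\sum_{i=1}^nu_i^m\quad\text{subject to}\quad \bu\T\bu=1,\quad \bu\T\one_n=0 .
\end{equation}
Permuting the coordinates preserves the type of a stationary point. Replacing $\bu$ by $-\bu$ preserves the type for even $m$, and exchanges maximizers and minimizers for odd $m$.

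\section{Structure of the stationary points of (\ref{model})}\label{station}

Put $r=m-1$, and take the Lagrangian $\frac1mf(\bu)+\frac\alpha2(1-\bu\T\bu)-\beta\,\bu\T\one_n$. A feasible $\bu$ is stationary if and only if, for some $\alpha$ and $\beta$, all its coordinates are roots of
\[
h(x)=x^{r}-\alpha x-\beta .
\]
In that case, the equations $\sum_iu_ih(u_i)=0$ and $h(u_i)=h(u_j)$ give
\begin{equation}\label{slope}
\alpha=f(\bu)=\frac{u_i^r-u_j^r}{u_i-u_j}\qquad\text{whenever }u_i\ne u_j .
\end{equation}

A feasible vector has at least two distinct coordinates. If it has exactly two, it is stationary, because a line passes through any two points of the graph of $x^r$. Up to permutation and sign, the constraints then give
\begin{equation}\label{two}
\bu=(a\one_k,\,b\one_{n-k}),\qquad a=(n-k)\gamma,\quad b=-k\gamma,\quad 1\le k\le n/2,
\end{equation}
where $\gamma=(nk(n-k))^{-1/2}$. The frame vectors correspond to the permutations of (\ref{two}) with $k=1$.

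\begin{lemma}\label{signs}
(i) For odd $m$, every stationary point has the form (\ref{two}) up to permutation and sign, and $h'(b)<0<h'(a)$.

(ii) For even $m$, the points (\ref{two}) satisfy $h'(a)>0$. Every other stationary point is a permutation of
\begin{equation}\label{three}
\bu=(c\one_p,\,d\one_q,\,e\one_s),\qquad c>d>e,\quad p,q,s\ge1,
\end{equation}
and satisfies $h'(c)>0$, $h'(d)<0$, $h'(e)>0$.
\end{lemma}

\begin{proof}
By Rolle's theorem, $h'(x)=rx^{m-2}-\alpha$ has a zero strictly between any two roots of $h$. For odd $m$, the function $h'$ is strictly increasing, which gives (i).

For even $m$, we have $\alpha=f(\bu)>0$. So $h'$ has exactly two real zeros $\pm\rho$, and it is negative between them and positive outside. Thus $h$ has at most three real roots, and three roots satisfy $e<-\rho<d<\rho<c$. In (\ref{two}), one of $\pm\rho$ lies in $(b,a)\subseteq(-a,a)$, so $a>\rho$.
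\end{proof}

Let $m$ be even, and consider a stationary point (\ref{three}). After a change of sign if necessary, $d\le0$. Then $(c,d,e)=|e|\,(y,-t,-1)$ with $y>0$ and $0\le t<1$. By (\ref{slope}), $(y^r+1)/(y+1)=(1-t^r)/(1-t)$. That is, $\Phi(y,t)=0$, where
\[
\Phi(y,t)=y^r+1-(y+1)(1+t+\dots+t^{r-1}).
\]
The next lemma is the key step.

\begin{lemma}\label{key}
Let $m$ be even. Then $\Phi(1+(n-2)t,\,t)>0$ for every $t>0$. Consequently, the only stationary point (\ref{three}) with $p=s=1$ is $(1,0,\dots,0,-1)/\sqrt2$.
\end{lemma}

\begin{proof}
For any $\kappa$, the binomial theorem gives
\begin{equation}\label{binomial}
\Phi(1+\kappa t,\,t)=\sum_{j=1}^{r-1}\left[\binom rj\kappa^j-\kappa-2\right]t^j+(\kappa^r-\kappa)\,t^r .
\end{equation}
Take $\kappa=n-2\ge1$. The last coefficient is nonnegative. Each bracket is at least $r\kappa-\kappa-2=(m-2)(n-2)-2$, which is positive by (\ref{scope}).

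If $p=s=1$, the constraint $\bu\T\one_n=0$ reads $y=1+(n-2)t$. So $\Phi(y,t)=0$ holds only for $t=0$ and $y=1$.
\end{proof}

\begin{remark}\label{count}
Up to sign, there are therefore $2^{n-1}-1$ stationary points for odd $m$, and six for $n=3$ and even $m\ge6$, in agreement with \cite[Lemma 1]{wang}. We do not claim the further count $(3^{n-1}-1)/2$ stated there for even $m$, because it fails for $(m,n)=(4,6)$. In that case every feasible vector $(c,c,d,d,e,e)$ is stationary, since $(x-c)(x-d)(x-e)$ has no quadratic term, and these vectors form a circle. No count is used below.
\end{remark}

\section{Structure of the locally optimal points of (\ref{model})}\label{local}

At a stationary point $\bu$, the form of Subsection \ref{test} is
\[
Q(\bz)=\sum_{i=1}^nh'(u_i)\,z_i^2\qquad\text{on}\qquad
\mathbb T=\{\bz:\ \bz\T\one_n=\bz\T\bu=0\}.
\]
If $u_i=u_j$ with $i\ne j$, the difference of the $i$th and $j$th standard basis vectors lies in $\mathbb T$. Hence
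\begin{equation}\label{split}
Q\text{ takes the value }2h'(x)\text{ for every repeated coordinate }x\text{ of }\bu .
\end{equation}
In (\ref{two}), $b$ is always repeated, and $a$ is repeated when $k\ge2$. Moreover, $\mathbb T$ then consists of the vectors $(\bz_a,\bz_b)$ whose two blocks each sum to zero, and
\begin{equation}\label{Qtwo}
Q(\bz)=h'(a)\|\bz_a\|^2+h'(b)\|\bz_b\|^2,\qquad\text{with }\bz_a=0\text{ if }k=1 .
\end{equation}

\subsection{Odd $m$ case}

\begin{lemma}\label{odd}
For odd $m$, the point (\ref{two}) is a strict local maximizer if $k=1$, and a saddle point if $2\le k\le n/2$.
\end{lemma}

\begin{proof}
By Lemma \ref{signs}, $h'(b)<0<h'(a)$. So (\ref{Qtwo}) is negative definite for $k=1$ and indefinite for $k\ge2$.
\end{proof}

\subsection{Even $m$ case with (\ref{two})}

\begin{lemma}\label{even2}
For even $m$, the point (\ref{two}) is a strict local maximizer if $k=1$. For $2\le k\le n/2$ it is not a local maximizer. It is then a strict local minimizer if $l(m,n,k)>0$, and a saddle point if $l(m,n,k)<0$, where
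\[
l(m,n,k)=(m-1)nk^{m-2}-(n-k)^{m-1}-k^{m-1}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{signs}, $h'(a)>0$. By (\ref{slope}),
\[
h'(b)=rb^{r-1}-\frac{a^r-b^r}{a-b}=\frac{\gamma^{m-2}}{n}\,l(m,n,k).
\]
By Lemma \ref{key}, $l(m,n,1)=-\Phi(n-1,1)<0$. All the claims now follow from (\ref{Qtwo}).
\end{proof}

\subsection{Even $m$ case with (\ref{three})}

\begin{lemma}\label{even3}
For even $m$, a stationary point (\ref{three}) is never a local maximizer. If $q\ge2$, it is a saddle point.
\end{lemma}

\begin{proof}
If $p\ge2$ or $s\ge2$, then $Q$ takes a positive value, by (\ref{split}) and Lemma \ref{signs}. Otherwise $q=n-2$, and $\bu=(c,0,\dots,0,-c)$ by Lemma \ref{key}. Here $\alpha=c^{m-2}$, so $h'(\pm c)=(m-2)\alpha$ and $h'(0)=-\alpha$. The vector $\bz=(q,\,-2\one_q,\,q)$ lies in $\mathbb T$, and by (\ref{scope}),
\[
Q(\bz)=2q\alpha\,\bigl[(m-2)(n-2)-2\bigr]>0 .
\]
Thus $\bu$ is never a local maximizer. If $q\ge2$, then $Q$ also takes the negative value $2h'(d)$, by (\ref{split}).
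\end{proof}

This completes the proof of the classification in \cite{wang}. For the tensor model it has the following consequence.

\begin{theorem}
Let $m,n\ge3$ and $(m,n)\ne(4,3)$. For the regular simplex tensor, the local maximizers of (\ref{modelv}) are exactly $\bw_1,\dots,\bw_n$ if $m$ is odd, and $\pm\bw_1,\dots,\pm\bw_n$ if $m$ is even. Each is a strict local maximizer and a global maximizer.
\end{theorem}

\begin{proof}
By Lemma \ref{signs}, Lemmas \ref{odd}--\ref{even3} cover all stationary points up to permutation and sign. The only maximizers among the listed points are those with $k=1$. For odd $m$, the negatives of the listed points are strict local minimizers or saddle points. Finally, a global maximizer exists by compactness, and all the local maximizers have the same objective value.
\end{proof}

\section{Future Work}\label{future}

1. In view of Remark \ref{count}, it remains to count the stationary points (\ref{three}) for given $m$ and $n$, when their number is finite.

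2. For the weighted tensors $\sum_i\lambda_i\bw_i^{\circ m}$ proposed in \cite{wang}, the coordinates of a stationary point need not be roots of one common polynomial $h$. Is there a substitute for Lemma \ref{key}?

\section{Appendix}

For even $m$, Lemmas \ref{even2} and \ref{even3} do not decide between a local minimizer and a saddle point when $l(m,n,k)=0$ or $q=1$. The first case is not treated in \cite{wang}, and the second is stated there as unsolved. We settle both. Nothing above depends on this section.

\begin{lemma}
If $m$ is even, $2\le k\le n/2$ and $l(m,n,k)=0$, then (\ref{two}) is a saddle point.
\end{lemma}

\begin{proof}
Since $l(m,4,2)=(m-2)2^m>0$, we have $n-k\ge3$. Let $\bz\in\mathbb T$ have entries $2,-1,-1$ in the second block and zeros elsewhere. Then
\[
f\!\left(\frac{\bu+\varepsilon\bz}{\sqrt{1+6\varepsilon^2}}\right)
=f(\bu)+3m\,h'(b)\,\varepsilon^2+6\binom m3b^{m-3}\varepsilon^3+O(\varepsilon^4).
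\]
As $h'(b)=0$ and $b\ne0$, the increment changes sign with $\varepsilon$.
\end{proof}

\begin{lemma}
Let $m$ be even, and let $\bu$ be a stationary point (\ref{three}) with $q=1$. If $d=0$ and $m>n+1$, then $\bu=(\one_p,0,-\one_p)/\sqrt{2p}$, and it is a strict local minimizer. Otherwise it is a saddle point.
\end{lemma}

\begin{proof}
We may assume $d\le0$. Put
\[
y(t)=\frac{s+t}{p},\qquad \bx(t)=(y(t)\one_p,\,-t,\,-\one_s),\qquad t_0=\frac de\in[0,1).
\]
Then $\bu=\bx(t_0)/\|\bx(t_0)\|$ and $\Phi(y(t_0),t_0)=0$. For $t>0$, the function $\Phi(\cdot,t)$ is convex on $[0,\infty)$, negative on $[0,1]$ and unbounded above. So it has a unique positive zero $Y(t)>1$, and it is negative before this zero and positive after it. If $t_0>0$, this gives $s+t_0>p$, and hence $s\ge p$. If $t_0=0$, then $y(0)^r=y(0)$, and hence $s=p$.

\emph{The minimizers.} Suppose that $t_0=0$ and $m>n+1$. As in Lemma \ref{even3}, $h'(\pm c)=(m-2)\alpha$ and $h'(0)=-\alpha$. A nonzero $\bz\in\mathbb T$ has $z_{p+1}=-\sum_{i\ne p+1}z_i$, so the Cauchy--Schwarz inequality gives
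\[
Q(\bz)=\alpha\Bigl[(m-2)\sum_{i\ne p+1}z_i^2-z_{p+1}^2\Bigr]\ge\alpha\,(m-n-1)\sum_{i\ne p+1}z_i^2>0 .
\]

\emph{A descending curve.} In the remaining cases we show that $F(t)=f(\bx(t)/\|\bx(t)\|)$ is strictly decreasing on $[t_0,1]$. With Lemma \ref{even3}, this proves that $\bu$ is a saddle point. We have
\[
F'=m\|\bx\|^{-m-2}\sum_ix_i^rz_i,\qquad \bz=\|\bx\|^2\bx'-(\bx\T\bx')\,\bx .
\]
Since $\bz$ is orthogonal to $\one_n$ and $\bx$, we may replace $x_i^r$ in this sum by $\Phi(x_i,t)$, which vanishes outside the first block. Also $pz_1=(py^2+t^2+s)-py(y+t)=s(1-t)$. Thus
\[
F'(t)=m\,s\,(1-t)\,\|\bx(t)\|^{-m-2}\,\Phi(y(t),t),
\]
and it suffices to prove that $y(t)<Y(t)$ for $t>t_0$.

\emph{The sign of $F'$.} Let $\kappa=1/p$ if $s=p$, and $\kappa=1/p+(s-p)/(pt_0)$ if $s>p$. Then $y(t_0)=1+\kappa t_0$. Write (\ref{binomial}) as $G(t)=\sum_{j=1}^rg_jt^j$, so that $G(t_0)=0$.

If $s>p$, then $t_0>0$, so $\kappa\le1$, because $\kappa>1$ would make every $g_j$ positive. Hence $g_r\le0$. If $s=p$, then $p\ge2$, and hence $g_r<0$. Indeed, $p=s=1$ would give $n=3$, $m\ge6$ and, by Lemma \ref{key}, $t_0=0$, which is the case already treated.

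The ratio $\kappa(r-j)/(j+1)$ of consecutive terms $\binom rj\kappa^j$ decreases with $j$, so the sequence $g_1,\dots,g_{r-1}$ is unimodal. If $g_1=(r-1)\kappa-2\le0$, the first ratio is at most $1$, and the sequence is nonincreasing. Whatever the sign of $g_1$, there is therefore an index $0\le J<r$ such that $g_j>0$ exactly for $j\le J$. When $t_0=0$, we have $m\le n+1=2p+2$, so $g_1\le0$ and $J=0$.

It follows that $G(t)/t^J$ vanishes at $t_0$ and is nonincreasing on $[t_0,\infty)$. It is strictly decreasing if $s=p$. For $t>t_0$ we obtain
\[
y(t)\le1+\kappa t\le Y(t).
\]
The first inequality is strict if $s>p$, and the second is strict if $s=p$.
\end{proof}

\end{document}
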